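\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,algo2e]{algorithm2e}
\usepackage{hyperref}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{frontmatter}
\title{Exactly Unbiased Randomized Rank Estimation from the Pivot Signs of a Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The numerical rank of a matrix $A$ can be estimated by counting the singular values of a sketch $AX$ that exceed a tolerance $\epsilon$. The count has a bias that depends on the unknown spectrum. We show that a Gaussian sketch also contains an exactly unbiased estimate of the soft rank $d=\sum_j\sigma_j^2/(\sigma_j^2+\epsilon^2)$, for every matrix. The algorithm subtracts a random Gram matrix of rank $M$ from the Gram matrix of the sketch and records where the negative pivots of Gaussian elimination occur. The key fact is that these positions have an explicit law, a Schur measure. Their shifted average has mean $d$ and variance at most $d/M$, and the sketch stops by itself after at most $(\sqrt d+\sqrt M)^2$ columns on average. The same positions give unbiased estimators for every analytic approximation of the step function, with bounded variance and $O(1+d)$ columns. Lower bounds show that the trade-off between variance and sketch size is optimal up to a constant, and that some smoothing of the step is unavoidable.
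\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Most algorithms for low-rank approximation need a target rank, and a sketch is an inexpensive place to look for one. Meier and Nakatsukasa~\cite{MN} show that the leading singular values of a numerically low-rank matrix keep their orders of magnitude in the sketches $AX$ and $YAX$. They estimate the rank by counting the sketched singular values above a tolerance. The count is biased. A heavy tail pushes the sketched singular values up, and a sketch that is barely large enough pushes the last ones down. Their paper ends by asking for corrections to the individual singular values, ideally unbiased ones.

In this work we put the question to the rank itself. \emph{Is there a rank estimator that uses only a sketch of size comparable to the rank, and whose expectation is exactly right for every matrix?} Such estimates could be averaged over machines, or added over the blocks of a hierarchical matrix, without accumulating a systematic error.

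The answer is yes, once the step in the definition of the numerical rank is smoothed. Append complex Gaussian columns to $X$ one at a time, and append columns to an independent Gaussian matrix $Z$ with $M$ rows. Run Gaussian elimination, without row or column exchanges, on the growing indefinite matrix
\begin{equation}\label{eq:S}
S=(AX)^*(AX)-\epsilon^2Z^*Z.
\end{equation}
Stop at the $M$th negative pivot. If the negative pivots occur at steps $k_1<\dots<k_M$, return
\begin{equation}\label{eq:dhat}
\hat d=\frac1M\sum_{b=1}^M(k_b-b).
\end{equation}
We prove that $M\hat d$ is distributed \emph{exactly} as the number of heads when, for each $j$, a coin with bias $\sigma_j^2/(\sigma_j^2+\epsilon^2)$ is tossed $M$ times. No assumption is made on the singular values, and no bound on the rank or the norm is needed. The $M$ repetitions share one sketch, so the sketch size is of order $d+M$ and not $dM$, where $d=\E\hat d$.

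The main contributions are the joint law of $k_1,\dots,k_M$ (Theorem~\ref{thm:law}), unbiased estimators with bounded variance for all analytic filters (Theorem~\ref{thm:analytic}), and lower bounds that nearly match them (Proposition~\ref{prop:lower}).

{\it Notation.} The matrix $A\neq0$ is $m\times n$, real or complex, with nonzero singular values $\sigma_1\ge\dots\ge\sigma_q$. The entries of $X$ and $Z$ are independent $\mathcal{CN}(0,1)$ variables, without scaling. For real $A$, one complex column costs two real products. We write $X_k$ and $Z_k$ for the first $k$ columns and $S_k$ for the leading $k\times k$ block. The $k$th pivot of $S$ is $\det S_k/\det S_{k-1}$, with $\det S_0=1$. We set $\Delta(z)=\prod_{i<j}(z_i-z_j)$, and write $x^{\overline s}=x(x+1)\cdots(x+s-1)$ and $x^{\underline s}=x(x-1)\cdots(x-s+1)$.

For a partition $\lambda$ we denote by $|\lambda|$ its size, by $\lambda'$ its conjugate, and by $s_\lambda(z_1,\dots,z_M)=\det[z_a^{\lambda_b+M-b}]/\Delta(z)$ its Schur polynomial. The vector of $M$ ones is $1^M$. We use the standard identities~\cite[Ch.~I]{Mac}
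\begin{equation}\label{eq:cauchy}
\sum_\lambda s_{\lambda'}(y)s_\lambda(z)=\prod_{j,a}(1+y_jz_a),\qquad
\sum_{i=0}^{t-1}(-1)^is_{(t-i,1^i)}(y)=\sum_jy_j^t.
\end{equation}

\subsection{Soft rank and goal of an unbiased estimator}
We use an absolute tolerance, so that $\rank_\epsilon(A)=\#\{j:\sigma_j>\epsilon\}$. A tolerance chosen from independent data, such as an estimate of $\|A\|$, is covered by conditioning.

\begin{definition}
Let $y_j=\sigma_j^2/\epsilon^2$ and $p_j=y_j/(1+y_j)$. The \emph{soft rank} of $A$ and its \emph{spread} are
\[
d=d_\epsilon(A)=\sum_{j=1}^qp_j,\qquad v=\sum_{j=1}^qp_j(1-p_j)\le d.
\]
A \emph{filter} is a real function $f$ on $[0,1]$ with $f(0)=0$. The corresponding \emph{filtered rank} is $F_f(A)=\sum_jf(p_j)$.
\end{definition}

The soft rank is also called the effective or statistical dimension. It satisfies $|d-\rank_\epsilon(A)|\le2v$, because $\min(p,1-p)\le2p(1-p)$. The $\epsilon$-rank itself is the filtered rank for the step function at $p=1/2$. Between the two lie the analytic filters $p^\nu/(p^\nu+(1-p)^\nu)$ with $\nu=1,2,\dots$, which give
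\begin{equation}\label{eq:butter}
F_f(A)=\sum_j\frac{\sigma_j^{2\nu}}{\sigma_j^{2\nu}+\epsilon^{2\nu}}.
\end{equation}
It is argued in~\cite{MN} that singular values close to the tolerance may be counted either way, so little is lost by smoothing. Our goal is an estimator $\hat F$ such that, for every $A$,
\begin{itemize}
\item $\E\hat F=F_f(A)$;
\item $\Var\hat F=O(1)$, so that the error is a bounded number of singular values;
\item $\hat F$ uses $O(1+d)$ columns of $AX$ on average, and no other access to $A$.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:law} finds the law of the pivot signs, and Section~\ref{sec:filters} treats general filters. Section~\ref{sec:scheme} gives the algorithm, and Section~\ref{sec:ex} evaluates its guarantees on test matrices.

\section{Related work}\label{sec:related}
\subsection{Existing methods for rank estimation}
Singular values and ranks are estimated from sketches in~\cite{AN,SW,MN}; see~\cite{EKN} for a recent survey. These estimates are approximate and are not claimed to be unbiased. Avron, Clarkson and Woodruff~\cite{ACW} estimate the soft rank to within a constant factor. Deterministic equivalents of Marchenko--Pastur type relate the soft rank of a sketch to that of the matrix much more accurately~\cite{LeJ,RZP}, but only up to an error term.

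A second family of methods applies stochastic trace estimation to a filter of $A^*A$~\cite{US}. For the soft rank, $M$ complex Gaussian probes give an unbiased estimate with variance $\sum_jp_j^2/M$, provided that $M$ linear systems with $A^*A+\epsilon^2I$ are solved exactly. Randomly truncated Chebyshev expansions avoid the solves~\cite{HAS}, but need a bound on $\|A\|$ and repeated products with both $A$ and $A^*$. The estimator~\eqref{eq:dhat} has variance $\sum_jp_j(1-p_j)/M$ and only multiplies $A$ by random vectors.

\subsection{Related work in statistics}
The columns of $AX$ are independent samples from $\mathcal{CN}(0,AA^*)$. Polynomials in the eigenvalues of a covariance matrix have unbiased estimators~\cite{LNW,KV}. A nonzero polynomial in $\sigma^2$ is unbounded, however, so it cannot serve as a filter for all matrices.

The closest earlier result comes from signal processing. For a Gaussian vector $h$, the distribution function of $h^*((AX_k)^*AX_k)^{-1}h$ was found by Khatri~\cite{Kh} and by Gao, Smith and Clark~\cite{GSC}, for whom it is the signal-to-interference ratio of a linear receiver. Their formula is equivalent to the case $M=1$ of Theorem~\ref{thm:law}. We have not seen it used as a stopping rule for rank estimation. Independent repetitions of that case would need $d^2$ columns, up to a constant, to reach unit variance in the worst case.

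We remove a truncation bias by randomization, as in~\cite{RG,HAS}. The link between analyticity and exponential tails of the sample size is modelled on the work of Nacu and Peres~\cite{NP} on simulating coins. The bound on variance times sample size is a version of Wolfowitz's inequality~\cite{Wo}.

\subsection{Related results on random matrices and partitions}
The law we obtain is a Schur measure~\cite{Ok}, which also describes last passage percolation in a Bernoulli environment~\cite{GTW}. Borodin and Olshanski~\cite{BO} prove related identities between gap probabilities of discrete and continuous orthogonal polynomial ensembles. Our proof is a short induction from the classical law of the corner of a random Hermitian matrix, but we have not found the resulting joint law of the pivot signs in the literature.

Estimating a spectrum from a random partition is standard in quantum information. Our variance bound follows the method used there, which replaces the estimator by an invariant operator and decomposes it into orthogonal parts~\cite{BOW,BST}.

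\section{Pivot signs have an explicit law: \boldmath$\E\hat d=d_\epsilon(A)$}\label{sec:law}
We begin with a classical result.

\begin{theorem}[Gelfand and Naimark; see Baryshnikov~\cite{Ba}]\label{thm:corner}
Let $H=U^*\diag(\mu)U$, where $U$ is Haar distributed on the unitary group $U(N)$ and $\mu_1>\dots>\mu_N$. The eigenvalues $\nu_1>\dots>\nu_{N-1}$ of the leading $(N-1)\times(N-1)$ block of $H$ have density $(N-1)!\,\Delta(\nu)/\Delta(\mu)$ on the set $\mu_1>\nu_1>\mu_2>\dots>\nu_{N-1}>\mu_N$.
\end{theorem}

By Sylvester's law of inertia, $H$ has as many negative pivots as negative eigenvalues. The next lemma says where they occur.

\begin{lemma}\label{lem:signs}
Let $H$ be as above, with $N=q+M$ and eigenvalues $\alpha_1>\dots>\alpha_q>0$ and $-\beta_1<\dots<-\beta_M<0$. For each $J\subset\{1,\dots,N\}$ with $|J|=M$, the probability that $J$ is the set of positions of the negative pivots is
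\begin{equation}\label{eq:signs}
\frac{\det[\alpha_i^{N-k}]_{i\le q,\,k\notin J}\ \det[\beta_i^{N-k}]_{i\le M,\,k\in J}}{\Delta(\alpha)\Delta(\beta)\prod_{i,j}(\alpha_i+\beta_j)},
\end{equation}
where columns are ordered by increasing $k$.
\end{lemma}
\begin{proof}
The denominator is $\Delta(\mu)$, where $\mu$ is the ordered spectrum of $H$. If $q=0$ or $M=0$, then~\eqref{eq:signs} equals one, as it should. Otherwise we use induction on $N$. Replacing $H$ by $-H$ if necessary, we may assume that $N\notin J$.

The last pivot is positive exactly when the leading $(N-1)\times(N-1)$ block has $q-1$ positive eigenvalues $\tilde\alpha_i$ and $M$ negative eigenvalues $-\tilde\beta_i$. By interlacing, these range over the box
\[
\alpha_{i+1}<\tilde\alpha_i<\alpha_i\quad(i<q),\qquad \beta_{i+1}<\tilde\beta_i<\beta_i\quad(i\le M),
\]
where $\beta_{M+1}=0$. Given its eigenvalues, the block is again unitarily invariant, so the induction hypothesis applies to it. The denominator in that hypothesis cancels the factor $\Delta(\nu)$ in Theorem~\ref{thm:corner}. The probability is therefore
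\[
\frac{(N-1)!}{\Delta(\mu)}\int\det[\tilde\alpha_i^{N-1-k}]_{k\notin J,\,k<N}\,d\tilde\alpha\ \int\det[\tilde\beta_i^{N-1-k}]_{k\in J}\,d\tilde\beta.
\]
Integrate row by row. Column $k$ produces a factor $1/(N-k)$. Each $k<N$ occurs in exactly one of the two determinants, so these factors cancel $(N-1)!$. What remains is
\[
\frac{1}{\Delta(\mu)}\det[\alpha_i^{N-k}-\alpha_{i+1}^{N-k}]_{i<q,\,k\notin J,\,k<N}\ \det[\beta_i^{N-k}-\beta_{i+1}^{N-k}]_{i\le M,\,k\in J}.
\]
These are the two determinants in~\eqref{eq:signs}, as one sees by subtracting from each row the row below it. In the first, the column $k=N$ consists of ones and becomes $(0,\dots,0,1)^T$. In the second we use $\beta_{M+1}=0$.
\end{proof}

We now apply the lemma to the sketch.

\begin{theorem}\label{thm:law}
Let $\epsilon>0$ and $M\ge1$. Almost surely the first $q+M$ pivots of~\eqref{eq:S} are nonzero and exactly $M$ of them are negative. If these are at positions $k_1<\dots<k_M$, then the partition
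\[
\lambda=(k_M-M,\ \dots,\ k_2-2,\ k_1-1)
\]
has the law
\begin{equation}\label{eq:law}
\PP(\lambda)=\frac{s_{\lambda'}(y_1,\dots,y_q)\,s_\lambda(1^M)}{\prod_{j=1}^q(1+y_j)^M}.
\end{equation}
\end{theorem}
\begin{proof}
Let $A=U_A\Sigma V^*$ be the compact SVD and $N=q+M$. Stack $V^*X_N$ on top of $Z_N$ to obtain an $N\times N$ standard complex Gaussian matrix $G$. Then
\[
S_N=G^*\Lambda G,\qquad \Lambda=\diag(\sigma_1^2,\dots,\sigma_q^2,-\epsilon^2,\dots,-\epsilon^2).
\]
Each leading minor is a nonzero polynomial in the real and imaginary parts of $G$, so it is almost surely nonzero. Sylvester's law gives the number of negative pivots. It also follows that the probability of each sign pattern is continuous in $\Lambda$.

Write $G=UR$ with $R$ upper triangular with positive diagonal, so that $U$ is Haar distributed. The leading minors of $S_N$ have the same signs as those of $U^*\Lambda U$. We may therefore use~\eqref{eq:signs} in the limit $\alpha_j\to\sigma_j^2$, $\beta_i\to\epsilon^2$.

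The number $k_b-b$ counts the positive pivots before the $b$th negative one. Hence the $j$th positive pivot is followed by $\lambda'_j$ negative pivots and $q-j$ positive ones, and its exponent $N-k$ in~\eqref{eq:signs} is $\lambda_j'+q-j$. The first determinant divided by $\Delta(\alpha)$ is thus $s_{\lambda'}(\alpha)$.

The second determinant divided by $\Delta(\beta)$ is a Schur polynomial of degree $qM-|\lambda|$. By Weyl's dimension formula, its value at $1^M$ is $\prod_{a<b}(k_b-k_a)/(b-a)$, and this is also $s_\lambda(1^M)$. The probability is
\[
\frac{s_{\lambda'}(\sigma_1^2,\dots,\sigma_q^2)\,\epsilon^{2(qM-|\lambda|)}s_\lambda(1^M)}{\prod_j(\sigma_j^2+\epsilon^2)^M},
\]
which is~\eqref{eq:law}.
\end{proof}

\begin{corollary}\label{cor:binom}
The variable $M\hat d$ has the law of a sum of independent binomial variables $\mathrm{Bin}(M,p_j)$, $j=1,\dots,q$. In particular, for $t>0$,
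\[
\E\hat d=d,\qquad \Var\hat d=\frac vM,\qquad \PP\{|\hat d-d|\ge t\}\le2\exp\Big(-\frac{Mt^2}{2v+2t/3}\Big).
\]
\end{corollary}
\begin{proof}
We have $M\hat d=|\lambda|$ and $u^{|\lambda|}s_\lambda(1^M)=s_\lambda(u,\dots,u)$. So~\eqref{eq:cauchy} gives $\E u^{|\lambda|}=\prod_j(1-p_j+p_ju)^M$. The tail bound is Bernstein's inequality.
\end{proof}

Since $v\le d$, the tail bound can be inverted to give a confidence interval for $d$ that involves no unknown quantity.

\subsection{The size of the sketch}
The procedure uses $T=k_M=\lambda_1+M$ columns. For $M=1$ this is $\hat d+1$, so $\E T=d+1$. Further repetitions cost little.

\begin{theorem}\label{thm:size}
Let $\bar\lambda=d+2\sqrt{Mv}$. Then $\E T\le M+\bar\lambda\le(\sqrt d+\sqrt M)^2$, and for $t>0$,
\[
\PP\{T\ge M+\bar\lambda+t\}\le\exp\Big(-\frac{t^2}{2\bar\lambda+2t/3}\Big).
\]
\end{theorem}
The proof is in \ref{app:size}. Taking $M=\lceil v\rceil$ gives variance at most one with at most $d+3\lceil v\rceil$ columns on average. When few singular values are near the tolerance and the tail is light, there is almost no oversampling.

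It is not necessary to know $v$. Let $K$ be the output of an independent pilot run with $M=1$. For $0\le u\le1$ we have $\E u^K\le e^{-d(1-u)}$, and so, for $s\ge1$,
\begin{equation}\label{eq:pilot}
\E\frac1{(K+1)^{\overline s}}=\frac1{(s-1)!}\int_0^1\E u^K\,(1-u)^{s-1}\,du\le d^{-s}.
\end{equation}

\begin{corollary}\label{cor:pilot}
Let $L\ge1$ be an integer and take $M=L(K+1)$. For every $A$, the estimate $\hat d$ is unbiased and has variance at most $1/L$. The two runs together use at most $(L+2\sqrt L+2)(d+1)$ columns on average.
\end{corollary}
\begin{proof}
The estimate is unbiased given $K$, so its variance is $v\,\E(1/M)\le v/(Ld)$ by~\eqref{eq:pilot}. The pilot uses $d+1$ columns on average. For the second run, apply Theorem~\ref{thm:size} and Jensen's inequality with $\E M=L(d+1)$.
\end{proof}

\section{Sharper filters from the same signs: \boldmath$\E\hat F=\sum_jf(p_j)$}\label{sec:filters}
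The estimator $\hat d$ uses only the sum of the positions $k_b$. Their differences contain the higher moments of the $p_j$. For $t\ge0$ define the $M\times M$ integer matrices
\[
B_t=\left[\binom{k_b-1}{c-1+t}\right]_{b,c=1}^M.
\]
For a polynomial filter $f(p)=\sum_{t=1}^\ell a_tp^t$ with $\ell\le M$, put
\begin{equation}\label{eq:Fhat}
\hat F_f=\sum_{t=1}^\ell(-1)^{t-1}a_t\tr(B_0^{-1}B_t).
\end{equation}

\begin{lemma}\label{lem:unbiased}
The matrix $B_0$ is invertible, and $\E\hat F_f=F_f(A)$.
\end{lemma}
\begin{proof}
We use the binomial formula of Okounkov and Olshanski~\cite{OO}, which is quickly derived. Write $s_\lambda(z)=\det[z_a^{k_b-1}]/\det[z_a^{b-1}]$ and substitute $z_a=1+u_a$. The denominator is translation invariant, and the Cauchy--Binet formula applied to the numerator gives
\[
s_\lambda(1+u_1,\dots,1+u_M)=\sum_\mu s_\mu(u)D_\mu,\qquad D_\mu=\det\left[\binom{k_b-1}{\mu_{M+1-c}+c-1}\right].
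\]
The sum is over partitions with at most $M$ parts. At $u=0$ we find $\det B_0=D_\emptyset=s_\lambda(1^M)>0$. By~\eqref{eq:law} and~\eqref{eq:cauchy},
\[
\E\frac{s_\lambda(1+u)}{s_\lambda(1^M)}=\prod_{j,a}(1+p_ju_a)=\sum_\mu s_\mu(u)s_{\mu'}(p).
\]
Comparing coefficients yields $\E[D_\mu/D_\emptyset]=s_{\mu'}(p)$.

By Cramer's rule, the $c$th diagonal entry of $B_0^{-1}B_t$ is obtained by replacing column $c$ of $B_0$ with column $c$ of $B_t$ and dividing the determinant by $D_\emptyset$. If $c+t\le M$, a column is repeated and the entry is zero. If $c=M-i$ with $0\le i<t$, moving the new column to the end shows that the entry is $(-1)^iD_{(t-i,1^i)}/D_\emptyset$. The conjugate of $(t-i,1^i)$ is $(i+1,1^{t-1-i})$. The second identity in~\eqref{eq:cauchy} now gives $\E\tr(B_0^{-1}B_t)=(-1)^{t-1}\sum_jp_j^t$.
\end{proof}

The coefficients $a_t$ of a sharp filter are large and alternate in sign. The variance depends only on the derivatives of $f$.

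\begin{theorem}\label{thm:var}
Let $f$ be a polynomial filter of degree at most $\ell\le M$, and let $c_s=\max_{[0,1]}|f^{(s)}|/s!$. Then
\[
\Var\hat F_f\le\sum_{s=1}^\ell s\,c_s^2\,\frac{v^{\overline s}}{M^{\underline s}}.
\]
\end{theorem}
\begin{proof}
We bound the variance by that of an operator, and then expand the operator into orthogonal terms.

\emph{Step 1: an operator model.} Let $\mathcal V$ be the exterior algebra of $\C^q$, with orthonormal basis $e_J$, $J\subset\{1,\dots,q\}$, and let $\pi$ be the natural representation of $GL_q$ on $\mathcal V$. The operator $\varrho=\pi(\diag y)/\prod_j(1+y_j)$ is diagonal. Its entry at $e_J$ is the probability of $J$ when each $j$ is included independently with probability $p_j$. For an operator $O$ on $\mathcal V^{\otimes M}$ write $\langle O\rangle=\tr(O\varrho^{\otimes M})$.

The irreducible polynomial representations of $U(q)$ have the Schur polynomials as characters. By~\eqref{eq:cauchy}, there is therefore an orthogonal decomposition
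\[
\mathcal V^{\otimes M}=\bigoplus_\lambda\mathcal W_{\lambda'}\otimes\C^{s_\lambda(1^M)},
\]
where $\mathcal W_{\lambda'}$ is irreducible with character $s_{\lambda'}$. If $O$ commutes with $U(q)$, Schur's lemma gives $O=\bigoplus_\lambda I\otimes O_\lambda$. Let $o(\lambda)$ be the normalized trace of $O_\lambda$. By~\eqref{eq:law} and the Cauchy--Schwarz inequality, for any scalar $c$,
\begin{equation}\label{eq:RB}
\E\,o(\lambda)=\langle O\rangle,\qquad \E|o(\lambda)-c|^2\le\langle(O-c)^*(O-c)\rangle.
\end{equation}

\emph{Step 2: the choice of $O$.} Let $\mathsf E_{ij}=d\pi(e_ie_j^T)$. Thus $\mathsf E_{ij}e_J=\pm e_{(J\setminus\{j\})\cup\{i\}}$ if $j\in J$ and $i\notin J\setminus\{j\}$, with sign $+$ when $i=j$, and $\mathsf E_{ij}e_J=0$ otherwise. Put $\mathsf D_{ij}=\mathsf E_{ij}-p_i\delta_{ij}$. Evaluating on the basis gives
\begin{equation}\label{eq:cov}
\tr(\mathsf D_{ij}\varrho)=0,\qquad \tr(\mathsf D_{ij}^*\mathsf D_{kl}\varrho)=\delta_{ik}\delta_{jl}(1-p_i)p_j.
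\end{equation}
A superscript $(b)$ denotes the action on the $b$th tensor factor. Define
\[
O=\sum_{t=1}^\ell\frac{a_t}{M^{\underline t}}\sum_{\substack{b_1,\dots,b_t\\ \text{distinct}}}\ \sum_{j_1,\dots,j_t}\mathsf E^{(b_1)}_{j_1j_2}\mathsf E^{(b_2)}_{j_2j_3}\cdots\mathsf E^{(b_t)}_{j_tj_1}.
\]
Conjugation by $\pi(g)$ transforms the array $(\mathsf E_{ij})$ by a similarity. The inner sum is the trace of a product of such arrays, so $O$ commutes with $U(q)$.

The operator $O$ does not depend on $y$, and $\langle O\rangle=F_f(A)$ by~\eqref{eq:cov}. Hence $o(\lambda)$ and $\hat F_f$ are two functions of $\lambda$ with the same expectation for all $y\in(0,\infty)^q$. The polynomials $s_{\lambda'}(y)$ are linearly independent, so $o(\lambda)=\hat F_f$.

\emph{Step 3: the expansion.} Substitute $\mathsf E_{ij}=p_i\delta_{ij}+\mathsf D_{ij}$ and collect the terms with $s$ factors $\mathsf D$. The divided difference of $z^t$ at nodes $z_0,\dots,z_s$ is the sum of all monomials of degree $t-s$ in these nodes. We obtain
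\[
O-F_f(A)=\sum_{s=1}^\ell\frac1{M^{\underline s}}\sum_{\substack{\mathbf b=(b_1,\dots,b_s)\\ \text{distinct}}}\Theta_{\mathbf b},
\]
where
\[
\Theta_{\mathbf b}=\sum_{j_1,\dots,j_s}f[p_{j_1},\dots,p_{j_s},p_{j_1}]\ \mathsf D^{(b_1)}_{j_1j_2}\cdots\mathsf D^{(b_s)}_{j_sj_1}.
\]
Each divided difference has modulus at most $c_s$. By~\eqref{eq:cov}, $\langle\Theta_{\mathbf b}^*\Theta_{\mathbf b'}\rangle=0$ unless $\mathbf b$ and $\mathbf b'$ are orderings of the same set $\mathcal B$.

In that case let $\gamma$ be the cyclic permutation $b_i\mapsto b_{i+1}$ of $\mathcal B$, and define $\gamma'$ in the same way from $\mathbf b'$. The terms of $\Theta_{\mathbf b}$ are indexed by maps $j:\mathcal B\to\{1,\dots,q\}$ and are multiples of $\prod_{b\in\mathcal B}\mathsf D^{(b)}_{j(b),j(\gamma b)}$. By~\eqref{eq:cov}, a pair of maps $j,j'$ contributes only if $j'=j$ and $j\circ\gamma'=j\circ\gamma$. This means that $j$ is constant on the cycles of $\gamma'\gamma^{-1}$. The contribution then has modulus at most $c_s^2\prod_bp_{j(b)}(1-p_{j(b)})$. Summing over $j$ gives
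\[
|\langle\Theta_{\mathbf b}^*\Theta_{\mathbf b'}\rangle|\le c_s^2\,v^{\#\mathrm{cycles}(\gamma'\gamma^{-1})}.
\]
Each $\gamma'$ arises from $s$ orderings, and the sum of $v^{\#\mathrm{cycles}}$ over all permutations of $\mathcal B$ is $v^{\overline s}$. Hence $\sum_{\mathbf b'}|\langle\Theta_{\mathbf b}^*\Theta_{\mathbf b'}\rangle|\le s\,c_s^2v^{\overline s}$. There are $M^{\underline s}$ choices of $\mathbf b$, and~\eqref{eq:RB} with $c=F_f(A)$ completes the proof.
\end{proof}

For $f(p)=p$ the bound is $v/M$, which is the exact variance.

\subsection{Analytic filters}
The degree in Theorem~\ref{thm:var} can be proportional to $M$. This lets us reach every analytic filter, including those in~\eqref{eq:butter}.

\begin{theorem}\label{thm:analytic}
Let $f$ be a filter that is analytic in a neighborhood of $[0,1]$. There is a constant $C_f$ such that, for every integer $L\ge1$, there is an estimator $\hat F$ that sees only $\epsilon$ and the first $T$ columns of $AX$, where $T$ is a stopping time, and satisfies for every $A$
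\[
\E\hat F=F_f(A),\qquad \Var\hat F\le C_f/L,\qquad \E T\le C_fL(1+d).
\]
For each $A$, the variable $T$ has an exponential tail.
\end{theorem}
\begin{proof}
By averaging independent copies, it suffices to treat $L=1$. Constants in this proof depend only on $f$. Truncate the Chebyshev series of $f$ and adjust the constant term. This gives $\delta,\theta\in(0,1)$ and polynomial filters $f_\ell$ of degree at most $\ell$ with $|f-f_\ell|\le C\theta^\ell$ on the closed $\delta$-neighborhood $\Omega\subset\C$ of $[0,1]$; see~\cite[Ch.~8]{Tr}.

Obtain $K$ from a pilot run with $M=1$. Independently draw $I\ge1$ with $\PP\{I=i\}=w_i=(1-\theta)\theta^{i-1}$. Set
\[
\ell=K+I+1,\qquad g=f_{K+1}+\frac{f_\ell-f_{\ell-1}}{w_I},\qquad M=L_0(K+\ell),
\]
where $L_0=\lceil8\delta^{-2}\rceil$. Return $\hat F=\hat F_g$, computed from fresh columns. By telescoping, $\E[g\mid K]=f$. Moreover $|g-f|\le C_1\theta^K$ on $\Omega$. Lemma~\ref{lem:unbiased} gives $\E[\hat F\mid K,I]=F_g(A)$.

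Since $g-f$ vanishes at zero, Cauchy's estimate for its derivative gives $|F_g(A)-F_f(A)|\le C_1\theta^Kd/\delta$. Therefore
\[
\Var F_g(A)\le(C_1/\delta)^2d^2e^{-(1-\theta^2)d}\le C_2.
\]

For the conditional variance, Cauchy's estimates give $c_s\le C_3\delta^{-s}$ for the filter $g$. Also $M^{\underline s}\ge L_0^s(K+1)^{\overline s}$ for $s\le\ell$. We claim that
\[
\E\big[d^{\overline s}/(K+1)^{\overline s}\big]\le4^s.
\]
If $s\le d$, this follows from~\eqref{eq:pilot} and $d^{\overline s}\le(2d)^s$. If $s>d$, the ratio is at most $s^{\overline s}/s!=\binom{2s-1}{s}\le4^s$. Theorem~\ref{thm:var} and $v\le d$ now give
\[
\E\Var(\hat F\mid K,I)\le C_3^2\sum_{s\ge1}s\Big(\frac4{\delta^2L_0}\Big)^s\le2C_3^2.
\]
Thus $\hat F$ has bounded variance, and its mean is $\E F_g(A)=F_f(A)$.

By Theorem~\ref{thm:size}, $\E T\le(d+1)+2(d+\E M)$, and $\E M=L_0(2d+1+\E I)$. Finally, $T\le2q+1+M$ and $K\le q$, so $T$ inherits an exponential tail from $I$.
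\end{proof}

\subsection{Limits of unbiased estimation}
A \emph{sketching estimator} observes the columns of $AX$ one at a time, may use its own randomness, stops after an almost surely finite number $T$ of columns, and returns $\hat F$. Like our estimators and the one in~\cite{MN}, it does not look at $X$ itself.

\begin{proposition}\label{prop:lower}
Suppose that a sketching estimator satisfies $\E\hat F=F_f(A)$ for all complex matrices $A$ of all sizes.
\begin{enumerate}
\item[(a)] If $\Var\hat F\le V$ for all $A$, then $f$ is continuous on $(0,1)$. If $f$ is also differentiable there, then for every $A$
\[
\E T\ge\frac1{2V}\sum_j\big(p_j(1-p_j)f'(p_j)\big)^2.
\]
\item[(b)] If for each $A$ the variance is finite and $T$ has an exponential tail, then $f$ is analytic on $(0,1)$.
\item[(c)] If $f(p)=p$ and $\Var\hat F\le V(1+d)$ for all $A$, then for every integer $r\ge1$ and every $\eta>0$ there is a matrix with $d<r$ and $\PP\{T\ge r+1\}>1-\eta$.
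\end{enumerate}
\end{proposition}
The proof is in \ref{app:lower}. By (a), the $\epsilon$-rank has no unbiased sketching estimator with bounded variance. When all $\sigma_j$ equal $\epsilon$, part (a) also shows that variance $1/L$ for the soft rank requires $\E T\ge Ld/16$. So Corollary~\ref{cor:pilot} is optimal up to a constant in the worst case, and so is Theorem~\ref{thm:analytic} for each nonzero filter, up to a constant depending on the filter. By (b), the class of filters in Theorem~\ref{thm:analytic} is the right one, apart from the behavior at the two endpoints. By (c), a sketch of fixed size cannot work, and the value $\E T=d+1$ attained for $M=1$ cannot be lowered uniformly in $A$.

\section{An unbiased rank estimation scheme}\label{sec:scheme}
Algorithm~\ref{alg:main} collects the steps for the soft rank and for polynomial filters.

\begin{algorithm2e}[htbp]
\SetAlgoLined
\KwResult{Given $A$, a tolerance $\epsilon$ and an integer $M\ge1$, an unbiased estimate of $d_\epsilon(A)$, or of $F_f(A)$ for a polynomial filter of degree at most $M$.}
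\textbf{1. Sketching and elimination:} for $k=1,2,\dots$\\
\nl Draw standard complex Gaussian vectors $x_k\in\C^n$ and $z_k\in\C^M$.\\
\nl Form $Ax_k$ and the last row and column of $S_k$ in~\eqref{eq:S}.\\
\nl Extend the factorization $S_k=LDL^*$. Record $k$ if $D_{kk}<0$.\\
\nl Stop when $M$ positions $k_1<\dots<k_M$ have been recorded.\\
\textbf{2. Rank estimate:}\\
\nl Return $\hat d$ from~\eqref{eq:dhat}, or $\hat F_f$ from~\eqref{eq:Fhat}.
\caption{Rank estimation from pivot signs.}\label{alg:main}
\end{algorithm2e}

Computing $\hat d$ takes $T$ products with $A$ and $O(mT^2+T^3)$ further operations. The vectors $x_k$ do not depend on earlier results, so the products can be formed in blocks. If only one pass over $A$ is possible, one must fix the number of columns in advance, and Theorem~\ref{thm:size} bounds the probability of running out. Formula~\eqref{eq:Fhat} depends on the data only through $M$ integers, and its traces can be evaluated in exact arithmetic.

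One sketch serves all larger tolerances. Indeed, increasing $\epsilon$ decreases every $S_k$ in the semidefinite order, and hence cannot increase any $k_b$. This gives a monotone curve $\epsilon\mapsto\hat d$ that is unbiased at each point and can be inspected for gaps.

\subsection{Rank estimation as part of randomized low-rank approximation}
The randomized SVD already computes a factorization $AX_k=Q_kR_k$. When $R_k$ is invertible,
\[
S_k=R_k^*\big(I-\epsilon^2(Z_kR_k^{-1})^*(Z_kR_k^{-1})\big)R_k.
\]
The number of negative pivots among the first $k$ is therefore the number of singular values of $Z_kR_k^{-1}$ above $1/\epsilon$. The estimate can thus be read from the triangular factor, without forming a Gram matrix or returning to $A$.

\section{Examples}\label{sec:ex}
Since the law of $\hat d$ is known, the following figures are calculated and not simulated. We use three test spectra from~\cite{MN}, each with $n=10^5$ and $\|A\|=1$.

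\emph{Gaps in the spectrum.} Let the values $1$, $10^{-4}$, $10^{-8}$ and $10^{-12}$ each occur $100$ times, let the remaining singular values be $10^{-16}$, and take $\epsilon=10^{-6}$. Then $\rank_\epsilon(A)=200$. With $M=1$, the algorithm returns exactly $200$ from $201$ columns with probability above $0.97$. With $M=10$, the variable $10\hat d-2000$ is a difference of two sums of independent Bernoulli variables, each with mean below $0.1001$. Rounding $\hat d$ therefore gives $200$ except with probability at most $2(0.1001)^5/5!<2\times10^{-7}$, and $\E T<211$.

\emph{Exponential decay.} Let $\sigma_j=10^{-0.01(j-1)}$ and $\epsilon=10^{-3}$, so that $\rank_\epsilon(A)=300$. Since $p_{301-i}+p_{301+i}=1$ for $i\le300$, the soft rank is within $10^{-4}$ of $300.5$. Comparison with an integral gives $v\le1/4+1/(0.02\ln10)<22$. With $M=22$ the standard deviation is below one, and $\E T<367$.

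\emph{Slow polynomial decay.} Let $\sigma_j=1/j$ and $\epsilon=10^{-2}$, so that $\rank_\epsilon(A)=99$. Here the tail matters, and the soft rank is about $156$. The filtered rank~\eqref{eq:butter} with $\nu=4$ is about $102$, and Theorem~\ref{thm:analytic} estimates it without bias.

\section{Discussion}
A Gaussian sketch of adaptively chosen size gives exactly unbiased estimates of analytically smoothed ranks, with an optimal trade-off between variance and size. Three questions remain.

First, exactness uses complex Gaussian columns and the Gram matrix of $AX$. If a second sketch $Y$ is applied for speed, our results hold conditionally on $Y$, but for the matrix $YA$. We do not know whether the goals of Section~\ref{sec:intro} can be met from $YAX$ alone with $O(1+d)$ rows and columns.

Second, the analysis is in exact arithmetic. Elimination without exchanges can be unstable, and the formulation in terms of $Z_kR_k^{-1}$ seems the better starting point for a rounding error analysis.

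Third, we have not optimized the constant $C_f$. It would be useful to know its best dependence on the sharpness $\nu$ in~\eqref{eq:butter}.

\appendix
\section{Additional proofs}
\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}
We use the following consequence of the dual Robinson--Schensted--Knuth correspondence~\cite{Kn,GTW}. Let $\xi_{ja}$, for $j\le q$ and $a\le M$, be independent Bernoulli variables with means $p_j$. Under~\eqref{eq:law}, $\lambda_1$ has the same law as
\[
W(q,M)=\max_{1\le a_1\le\dots\le a_q\le M}\ \sum_{j=1}^q\xi_{ja_j}.
\]
These maxima satisfy
\begin{equation}\label{eq:lpp}
W(j,a)=\max\{W(j,a-1),\ W(j-1,a)+\xi_{ja}\},
\end{equation}
with zero boundary values. We compare them with a stationary solution, following the method of Sepp\"al\"ainen~\cite{Se}.

Fix $u>1$. Put $g_i=(1-1/u)u^{-i}$ for $i\ge0$, and $\tilde p_j=up_j/(1-p_j+up_j)$. Note that $\tilde p_j(1-p_j)=up_j(1-\tilde p_j)$. Let $\tilde W$ solve~\eqref{eq:lpp} with $\tilde W(0,0)=0$ and independent boundary increments. The increments of $\tilde W(0,\cdot)$ have law $(g_i)$, and the $j$th increment of $\tilde W(\cdot,0)$ is Bernoulli with mean $\tilde p_j$. Then $W\le\tilde W$.

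Consider the cell $(j,a)$ and drop the indices on $\xi$, $p$ and $\tilde p$. Its incoming increments are
\[
I=\tilde W(j-1,a)-\tilde W(j-1,a-1),\qquad J=\tilde W(j,a-1)-\tilde W(j-1,a-1).
\]
The increments along the opposite sides are $I'=\max(0,I+\xi-J)$ and $J'=\max(J-I,\xi)$. Suppose that $I$, $J$ and $\xi$ are independent, with $I\sim(g_i)$ and $J\sim\mathrm{Bernoulli}(\tilde p)$. Then
\begin{align*}
\PP\{I'=i,J'=0\}&=(1-p)\big[(1-\tilde p)g_i+\tilde pg_{i+1}\big]=(1-\tilde p)g_i&&(i\ge0),\\
\PP\{I'=i,J'=1\}&=p\big[\tilde pg_i+(1-\tilde p)g_{i-1}\big]=\tilde pg_i&&(i\ge1),
\end{align*}
and $\PP\{I'=0,J'=1\}=\tilde pg_0$. Thus $(I',J')$ has the same product law as $(I,J)$. Updating one cell at a time shows that the increments of $\tilde W(q,\cdot)$ have law $(g_i)$, with mean $1/(u-1)$. Since $\tilde p_j\le p_j+(u-1)p_j(1-p_j)$,
\[
\E\lambda_1\le\sum_j\tilde p_j+\frac M{u-1}\le d+(u-1)v+\frac M{u-1}.
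\]
The choice $u-1=\sqrt{M/v}$ gives $\E\lambda_1\le\bar\lambda$.

For the tail, regard $W=W(q,M)$ as a function of the independent rows of $\xi$, and let $W_j$ be its value when row $j$ is replaced by zeros. Then $0\le W-W_j\le1$. Also $\sum_j(W-W_j)\le W$, because only the rows that contribute to a fixed optimal sequence can matter. A nonnegative function with these two properties satisfies $\PP\{W\ge\E W+t\}\le\exp(-t^2/(2\E W+2t/3))$ by~\cite{BLM}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
(a) Let $A_\theta$ have the singular vectors of $A$ and squared singular values $\sigma_j^2e^{\theta c_j}$, where $c$ is a real vector. Let $P_\theta$ be the law of everything the estimator has seen when it stops, including its own randomness. Put
\[
h^2=\int\big(\sqrt{dP_\theta}-\sqrt{dP_0}\big)^2,\qquad \Gamma=F_f(A_\theta)-F_f(A).
\]
Writing $\Gamma=\int(\hat F-F_f(A))(dP_\theta-dP_0)$ and applying the Cauchy--Schwarz inequality gives
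\begin{equation}\label{eq:hell}
|\Gamma|\le h\big(\sqrt V+\sqrt{V+\Gamma^2}\big).
\end{equation}
The law of any fixed number of columns is continuous at $\theta=0$ in total variation, and $T$ is finite almost surely. Hence $h\to0$ as $\theta\to0$, and so $\Gamma\to0$. Taking $A$ of rank one shows that $f$ is continuous.

Now assume $\E T<\infty$ and take $c_j=p_j(1-p_j)f'(p_j)$. Then $\Gamma=\theta\|c\|^2+o(\theta)$. The quantity $h^2$ is at most the Kullback--Leibler divergence of $P_0$ from $P_\theta$. By Wald's identity this divergence is
\[
\E T\sum_j(\theta c_j+e^{-\theta c_j}-1)=\E T\,\big(\theta^2\|c\|^2/2+O(\theta^3)\big).
\]
Letting $\theta\to0$ in~\eqref{eq:hell} yields $\|c\|^2\le2V\,\E T$.

(b) Let $A$ have rank one, so that the $k$th column is $\sigma_1g_k$ times a fixed unit vector, with $g_k\sim\mathcal{CN}(0,1)$. Put $Q=\sum_{k\le T}|g_k|^2$. Replacing $\sigma_1^2$ by $\sigma_1^2/\theta$ and changing measure gives, for $\theta>0$,
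\[
f\Big(\frac{y_1}{y_1+\theta}\Big)=\E\big[\hat F\,\theta^Te^{(1-\theta)Q}\big].
\]
The variable $Q$ has an exponential tail, since $\PP\{Q>2k\}\le\PP\{T>k\}+\PP\{\sum_{i\le k}|g_i|^2>2k\}$. For complex $\theta$ in a small disc around $1$, the factor $\theta^Te^{(1-\theta)Q}$ is therefore dominated by one square-integrable variable. The right-hand side is holomorphic in that disc. As $y_1>0$ is arbitrary, $f$ is analytic on $(0,1)$.

(c) Let $U$ be Haar distributed on $U(r+K)$, and consider
\[
A_0=U\diag(sI_r,0_K),\qquad A_1=U\diag(sI_r,\epsilon I_K).
\]
Their soft ranks are $d_0<r$ and $d_0+K/2$. In either case, the first $r$ columns of the sketch are distributed as a uniformly random isometry times the square root of an independent copy of their Gram matrix. After division by $s^2$, the two Gram matrices are $G_1^*G_1$ and $G_1^*G_1+(\epsilon/s)^2G_2^*G_2$, where $G_1$ and $G_2$ are independent Gaussian matrices of sizes $r\times r$ and $K\times r$. The matrix $G_1^*G_1$ has a density on the Hermitian matrices. By continuity of translations in $L^1$, the total variation distance $\tau_s$ between the two laws tends to zero as $s\to\infty$.

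The event $\{T\le r,\ \hat F\le d_0+K/4\}$ depends only on the first $r$ columns and the estimator's own randomness. Chebyshev's inequality under both laws therefore gives
\[
\PP_{A_0}\{T\le r\}\le\frac{16V(1+r)}{K^2}+\frac{16V(1+r+K/2)}{K^2}+\tau_s.
\]
Choose $K$ and then $s$ so that the right-hand side is below $\eta$. The same bound holds for some fixed $U$. \qed

\begin{thebibliography}{99}
\bibitem{AN} A.~Andoni and H.~L. Nguyen. Eigenvalues of a matrix in the streaming model. In \emph{SODA}, 2013.
\bibitem{ACW} H.~Avron, K.~L. Clarkson, and D.~P. Woodruff. Sharper bounds for regularized data fitting. In \emph{APPROX/RANDOM}, 2017.
\bibitem{BOW} C.~B\u{a}descu, R.~O'Donnell, and J.~Wright. Quantum state certification. In \emph{STOC}, 2019.
\bibitem{BST} A.~Bakshi, A.~V. Singh, and X.~Tan. Optimal spectrum estimation. arXiv:2609.30171, 2026.
\bibitem{Ba} Y.~Baryshnikov. GUEs and queues. \emph{Probab. Theory Related Fields}, 119:256--274, 2001.
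\bibitem{BO} A.~Borodin and G.~Olshanski. The ASEP and determinantal point processes. \emph{Comm. Math. Phys.}, 353:853--903, 2017.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. A sharp concentration inequality with applications. \emph{Random Structures Algorithms}, 16:277--292, 2000.
\bibitem{EKN} E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.
\bibitem{GSC} H.~Gao, P.~J. Smith, and M.~V. Clark. Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels. \emph{IEEE Trans. Commun.}, 46:666--672, 1998.
\bibitem{GTW} J.~Gravner, C.~A. Tracy, and H.~Widom. Limit theorems for height fluctuations in a class of discrete space and time growth models. \emph{J. Stat. Phys.}, 102:1085--1132, 2001.
\bibitem{HAS} I.~Han, H.~Avron, and J.~Shin. Stochastic Chebyshev gradient descent for spectral optimization. In \emph{NeurIPS}, 2018.
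\bibitem{Kh} C.~G. Khatri. On certain distribution problems based on positive definite quadratic functions in normal vectors. \emph{Ann. Math. Statist.}, 37:468--479, 1966.
\bibitem{Kn} D.~E. Knuth. Permutations, matrices, and generalized Young tableaux. \emph{Pacific J. Math.}, 34:709--727, 1970.
\bibitem{KV} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.}, 45:2218--2247, 2017.
\bibitem{LeJ} D.~LeJeune, P.~Patil, H.~Javadi, R.~G. Baraniuk, and R.~J. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751, 2022.
\bibitem{LNW} Y.~Li, H.~L. Nguyen, and D.~P. Woodruff. On sketching matrix norms and the top singular vector. In \emph{SODA}, 2014.
\bibitem{Mac} I.~G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Oxford University Press, 2nd edition, 1995.
\bibitem{MN} M.~Meier and Y.~Nakatsukasa. Fast randomized numerical rank estimation for numerically low-rank matrices. \emph{Linear Algebra Appl.}, 686:1--32, 2024. arXiv:2105.07388.
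\bibitem{NP} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 15:93--115, 2005.
\bibitem{Ok} A.~Okounkov. Infinite wedge and random partitions. \emph{Selecta Math.}, 7:57--81, 2001.
\bibitem{OO} A.~Okounkov and G.~Olshanski. Shifted Schur functions. \emph{St. Petersburg Math. J.}, 9:239--300, 1998.
\bibitem{RG} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63:1026--1043, 2015.
\bibitem{RZP} E.~Romanov, F.~Zhang, and M.~Pilanci. Newton meets Marchenko--Pastur: massively parallel second-order optimization with Hessian sketching and debiasing. In \emph{ICLR}, 2025.
\bibitem{Se} T.~Sepp\"al\"ainen. Exact limiting shape for a simplified model of first-passage percolation on the plane. \emph{Ann. Probab.}, 26:1232--1250, 1998.
\bibitem{SW} W.~Swartworth and D.~P. Woodruff. Optimal eigenvalue approximation via sketching. In \emph{STOC}, 2023.
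\bibitem{Tr} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{US} S.~Ubaru and Y.~Saad. Fast methods for estimating the numerical rank of large matrices. In \emph{ICML}, 2016.
\bibitem{Wo} J.~Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Ann. Math. Statist.}, 18:215--230, 1947.
\end{thebibliography}
\end{document}
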